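# A short proof of the characterization of quadratic growth for strong minima of semi-linear elliptic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of a monotone semi-linear elliptic Dirichlet problem, with data of class $C^2$ in the state and the control, and with continuous pointwise bounds on the control. Bayen, Bonnans and Silva proved that the cost grows quadratically, among the controls whose states are uniformly close to a reference state, exactly when the Hamiltonian has global quadratic growth and the Hessian of the Lagrangian is coercive on the critical cone. We give a short proof of both implications, based on an exact formula for the increment of the cost and one passage to a weak limit. It uses neither a decomposition of the perturbations nor Hoffman's lemma. It also shows that coercivity can be replaced by strict positivity, and that the second derivatives of the data need not be Lipschitz.

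**Keywords.** Semi-linear elliptic equations, bound constraints, strong minima, Pontryagin's principle, second order conditions, quadratic growth.

**MSC.** 35J61, 49K20.

## 1 Introduction

Second order conditions for the control of elliptic equations were first developed for *weak* minima, where the competing controls are uniformly close to the reference control. To obtain sufficiency on the critical cone itself, one usually assumes that the Hessian of the Lagrangian is a Legendre form [3], or bounds from below the second derivative of the Hamiltonian in the control [6, 8]. For *strong* minima only the states are close, and the controls may differ by a large amount.

Bayen, Bonnans and Silva [1, Theorem 4.23] characterized quadratic growth in the strong sense under bound constraints, without either extra assumption. Their proof introduces first and second order Pontryagin linearizations of the state and estimates the remainders in several norms. It then shows that the variation of the cost splits between a large perturbation on a small set and a uniformly small perturbation. Finally, it projects the latter onto the pointwise critical cones, after setting aside the points where the Hoffman constants are large. The last two steps follow Bonnans and Osmolovskii [5].

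We know of no other proof of the theorem in this generality. Decomposition is also the method of [2] for parabolic equations and of [4] for ordinary differential equations. Osmolovskii [14] gives a shorter argument for weak minima of ordinary differential equations, in which the main difficulty is the set where the derivative $H_u$ of the Hamiltonian is small. The results on strong minima in [7, 9] concern equations in which the control enters linearly. The abstract theorems of [8, 10] require a second order expansion of the cost and weak lower semicontinuity of its Hessian, which may fail here (Example 4.5).

In this article we prove the whole characterization (Theorem 4.4) directly, under assumptions slightly weaker than those of [1]. We write the increment of the cost as the integral of the increment $E$ of the Hamiltonian in the control, plus terms that contain the state variation as a factor. After normalization these terms converge by compactness. Both necessary conditions follow at once.

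For sufficiency, we take the weak limit $h$ of a normalized sequence violating quadratic growth. The growth of $E$ forces $h\neq0$, and $h$ vanishes wherever $H_u\ne0$. On that set we simply discard $E$, which is nonnegative. On the set where $H_u=0$, it equals a nonnegative weight times a square, so its integral is lower semicontinuous. Points where $H_u$ is small, and points where the perturbation is large, thus need no separate treatment.

The ingredients are classical. Exact increment formulas go back at least to Rozonoèr [15], and sufficiency proofs by normalization and weak limits to McShane [13] and Hestenes [12]. The closest precedents for our weak limit argument are those of Casas and Mateos [6] and of Casas and Tröltzsch [8]. In particular, the lower semicontinuity of squares with varying nonnegative weights is used in [8]. The step $h\ne0$ plays the role of the non-degeneracy condition of Christof and Wachsmuth [10]. Using the growth of the Hamiltonian to deduce convergence of the controls from convergence of the states is an idea of [1]. Our contribution is to combine these ingredients so that the decomposition and the projection become unnecessary. No result of [1] is used.

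Section 2 states the problem and the definitions. Section 3 contains the increment formula and its limit. In Section 4 we derive the two necessary conditions and then the characterization.

## 2 Problem statement and preliminary results

Let $\Omega\subset\mathbb R^n$ be a non-empty bounded open set with $C^{1,1}$ boundary. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$ and $|\omega|$ for the Lebesgue measure of a set $\omega$. Given $a,b\in C(\overline\Omega)$ with $a\le b$, set $M:=\max\{\|a\|_\infty,\|b\|_\infty\}$ and

$$\mathcal K(x):=[a(x),b(x)],\qquad \mathcal K:=\{u\in L^\infty(\Omega)\mid u(x)\in\mathcal K(x)\text{ a.e.}\}.$$

The problem is to minimize over $\mathcal K$ the cost

$$J(u):=\int_\Omega \ell(x,y_u(x),u(x))\,\mathrm dx,$$

where the state $y_u$ solves

$$-\Delta y+\varphi(x,y,u)=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}$$

The following assumptions are in force throughout.

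**(H1)** The functions $\varphi,\ell:\overline\Omega\times\mathbb R^2\to\mathbb R$ are continuous, and of class $C^2$ in $(y,u)$ for every $x$. Their first and second derivatives in $(y,u)$ are bounded on bounded subsets of $\overline\Omega\times\mathbb R^2$.

**(H2)** $\varphi_y(x,y,u)\ge0$ whenever $|u|\le M$.

The hypotheses of [1] imply these, and require in addition that the second derivatives be locally Lipschitz.

We recall the standard facts that make the problem well posed. If $c\in L^\infty(\Omega)$ is nonnegative and $f\in L^2(\Omega)$, the equation $-\Delta z+cz=f$ has a unique solution in $H_0^1(\Omega)$. If $f$ is bounded, then $z\in W^{2,s}(\Omega)$ for every $s\in(1,\infty)$, so $z\in C(\overline\Omega)$, and $\|z\|_{W^{2,s}}\le C_s\|\Delta z\|_s$. See [11, Theorem 9.15 and Lemma 9.17].

**Proposition 2.1.** *For every $u\in\mathcal K$, equation (2.1) has a unique solution $y_u\in H_0^1(\Omega)\cap C(\overline\Omega)$. The set $\{y_u\mid u\in\mathcal K\}$ is relatively compact in $C(\overline\Omega)$.*

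*Proof.* The argument is classical. Let $e\in H^1_0(\Omega)$ solve $-\Delta e=\sup_{x,\,|w|\le M}|\varphi(x,0,w)|$, so that $e\geq 0$. Truncate the argument $y$ of $\varphi$ at $\pm\|e\|_\infty$. The truncated equation is solved by minimizing a coercive convex functional. Testing with $(\pm y-e)^+$ gives $|y|\le e$, so $y$ solves (2.1). Uniqueness follows from (H2). Since $\Delta y_u$ is bounded uniformly in $u$, the states are bounded in $W^{2,s}(\Omega)$, which embeds compactly in $C(\overline\Omega)$ for $s>n$. □

Fix $\bar u\in\mathcal K$ and let $\bar y:=y_{\bar u}$. The Hamiltonian is $H(x,y,p,u):=\ell(x,y,u)-p\,\varphi(x,y,u)$. The adjoint state $\bar p\in H_0^1(\Omega)\cap C(\overline\Omega)$ is the solution of

$$-\Delta\bar p=H_y(x,\bar y,\bar p,\bar u). \tag{2.2}$$

When written without arguments, $\varphi$, $H$ and their derivatives are evaluated along $(\bar y,\bar p,\bar u)$. They are then bounded measurable functions of $x$. We denote the increment of the Hamiltonian in the control by

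$$E(x,w):=H(x,\bar y(x),\bar p(x),w)-H(x,\bar y(x),\bar p(x),\bar u(x)).$$

**Definition 2.2.** (i) The cost has *local quadratic growth in the strong sense* at $\bar u$ if, for some $\alpha,\varepsilon>0$,

$$J(u)\ge J(\bar u)+\alpha\|u-\bar u\|_2^2\quad\text{whenever }u\in\mathcal K\text{ and }\|y_u-\bar y\|_\infty\le\varepsilon. \tag{2.3}$$

(ii) The Hamiltonian has *global quadratic growth* at $\bar u$ if there are $\alpha>0$ and a representative of $\bar u$ such that, for every $x\in\overline\Omega$, we have $\bar u(x)\in\mathcal K(x)$ and

$$E(x,w)\ge\alpha|w-\bar u(x)|^2\quad\text{for all }w\in\mathcal K(x). \tag{2.4}$$

In (ii), $\bar u(x)$ is the unique minimizer of the Hamiltonian for every $x$. So this representative is the one called the Pontryagin representative in [1].

For $h\in L^2(\Omega)$, let $\zeta[h]\in H_0^1(\Omega)$ solve the linearized equation

$$-\Delta\zeta+\varphi_y\zeta+\varphi_uh=0. \tag{2.5}$$

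The Hessian of the Lagrangian, denoted $Q_2[\bar u]$ in [1], is

$$Q(h):=\int_\Omega H_{uu}h^2\,\mathrm dx+2q(h),\qquad q(h):=\int_\Omega\Big(H_{yu}\,h\,\zeta[h]+\tfrac12H_{yy}\,\zeta[h]^2\Big)\mathrm dx. \tag{2.6}$$

The tangent cone $T_{\mathcal K}(\bar u)$ is the closure in $L^2(\Omega)$ of $\{(u-\bar u)/t\mid u\in\mathcal K,\ t>0\}$. It is closed and convex, hence weakly closed. By convexity of $\mathcal K$, each of its elements is an $L^2$ limit of quotients $(u_k-\bar u)/t_k$ with $u_k\in\mathcal K$ and $t_k\downarrow0$. The critical cone is

$$C_{\mathcal K}(\bar u):=\Big\{h\in T_{\mathcal K}(\bar u)\ \Big|\ \int_\Omega H_uh\,\mathrm dx=0\Big\}.$$

## 3 Expansions of the state and of the cost

The letter $C$ denotes positive constants that do not depend on the control $u\in\mathcal K$.

### 3.1 An exact formula

Given $u\in\mathcal K$, put $v:=u-\bar u$ and $z:=y_u-\bar y$, and define the Taylor coefficients

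$$\begin{aligned}
c&:=\int_0^1\varphi_y(x,\bar y+sz,\bar u+sv)\,\mathrm ds, & d&:=\int_0^1\varphi_u(x,\bar y+sz,\bar u+sv)\,\mathrm ds,\\
A&:=2\int_0^1(1-s)H_{yy}(x,\bar y+sz,\bar p,u)\,\mathrm ds, & B&:=\int_0^1H_{yu}(x,\bar y,\bar p,\bar u+sv)\,\mathrm ds,\\
R&:=2\int_0^1(1-s)H_{uu}(x,\bar y,\bar p,\bar u+sv)\,\mathrm ds.
\end{aligned}$$

By (H1) and Proposition 2.1, these five functions of $x$ are bounded by $C$. By (H2), $c\ge0$. Taylor's formula gives

$$-\Delta z+cz+dv=0, \tag{3.1}$$

$$E(x,u(x))=H_uv+\tfrac12Rv^2. \tag{3.2}$$

Testing (3.1) with $z$ and using Poincaré's inequality, we get

$$\|z\|_{H_0^1}\le C\|v\|_2. \tag{3.3}$$

**Lemma 3.1.** *For every $u\in\mathcal K$,*

$$J(u)-J(\bar u)=\int_\Omega E(x,u)\,\mathrm dx+\int_\Omega\big(Bvz+\tfrac12Az^2\big)\,\mathrm dx. \tag{3.4}$$

*The last integral is at most $C\|v\|_2\|z\|_2$ in absolute value.*

*Proof.* Test (2.2) with $z$, and the difference of the two state equations with $\bar p$. This gives

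$$\int_\Omega H_yz\,\mathrm dx=\int_\Omega\nabla\bar p\cdot\nabla z\,\mathrm dx=-\int_\Omega\bar p\,\big[\varphi(x,y_u,u)-\varphi\big]\,\mathrm dx.$$

Since $\ell(x,y,u)=H(x,y,\bar p,u)+\bar p\,\varphi(x,y,u)$, it follows that

$$J(u)-J(\bar u)=\int_\Omega\big[H(x,y_u,\bar p,u)-H-H_yz\big]\,\mathrm dx.$$

Now $H(x,y_u,\bar p,u)=H(x,\bar y,\bar p,u)+H_y(x,\bar y,\bar p,u)z+\frac12Az^2$ and $H_y(x,\bar y,\bar p,u)=H_y+Bv$. This proves (3.4). The bound follows from (3.3). □

### 3.2 Passage to the limit

We use one elementary fact. Let $m_k$ be bounded in $L^\infty(\Omega)$ and converge a.e. to $m$. If $f_k\rightharpoonup f$ weakly and $g_k\to g$ strongly in $L^2(\Omega)$, then

$$\int_\Omega m_kf_kg_k\,\mathrm dx\to\int_\Omega mfg\,\mathrm dx. \tag{3.5}$$

Indeed, $m_kg_k=m_k(g_k-g)+m_kg$ tends to $mg$ in $L^2(\Omega)$ by dominated convergence.

An index $k$ on $z,c,d,A,B,R$ refers to the control $u_k$.

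**Proposition 3.2.** *Let $u_k=\bar u+t_kh_k\in\mathcal K$, where $0<t_k\to0$ and $h_k\rightharpoonup h$ in $L^2(\Omega)$. Then $\|z_k\|_\infty\to0$. Along a subsequence, $R_k\to H_{uu}$ a.e., $z_k/t_k\to\zeta[h]$ in $L^2(\Omega)$, and*

$$\frac{J(u_k)-J(\bar u)}{t_k^2}=\frac1{t_k^2}\int_\Omega E(x,u_k)\,\mathrm dx+q(h)+o(1). \tag{3.6}$$

*Proof.* By (3.3), $\zeta_k:=z_k/t_k$ is bounded in $H_0^1(\Omega)$. Hence $z_k\to0$ in $L^2(\Omega)$, and then uniformly by the compactness in Proposition 2.1.

Using Rellich's theorem, extract a subsequence along which $u_k\to\bar u$ a.e., and $\zeta_k$ converges to some $\zeta$ weakly in $H_0^1(\Omega)$ and strongly in $L^2(\Omega)$. By continuity of the derivatives in $(y,u)$,

$$(c_k,d_k,A_k,B_k,R_k)\to(\varphi_y,\varphi_u,H_{yy},H_{yu},H_{uu})\quad\text{a.e.}$$

By (3.1), $-\Delta\zeta_k+c_k\zeta_k+d_kh_k=0$. Applying (3.5) to the weak form of this equation shows that $\zeta=\zeta[h]$. Applying it once more gives

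$$\int_\Omega\big(B_kh_k\zeta_k+\tfrac12A_k\zeta_k^2\big)\,\mathrm dx\to q(h).$$

So (3.6) is (3.4) divided by $t_k^2$. □

## 4 Optimality conditions

Suppose that (2.3) holds. Any sequence as in Proposition 3.2 eventually satisfies $\|z_k\|_\infty\le\varepsilon$. Therefore, along the subsequence given there,

$$\frac1{t_k^2}\int_\Omega\big[E(x,u_k)-\alpha|u_k-\bar u|^2\big]\,\mathrm dx+q(h)\ge o(1). \tag{4.1}$$

The two necessary conditions come from two choices of the sequence.

### 4.1 Pontryagin's principle with quadratic growth

**Proposition 4.1.** *If (2.3) holds, the Hamiltonian has global quadratic growth at $\bar u$, with the same $\alpha$.*

*Proof.* For $\theta\in[0,1]$, set

$$w_\theta:=(1-\theta)a+\theta b,\qquad f_\theta(x):=E(x,w_\theta(x))-\alpha|w_\theta(x)-\bar u(x)|^2.$$

Let $x_0\in\Omega$ be a Lebesgue point of $f_\theta$, and let $\omega_k$ be the ball of centre $x_0$ and radius $1/k$. For large $k$, take the needle variation

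$$t_k:=|\omega_k|^{1/2},\qquad h_k:=t_k^{-1}(w_\theta-\bar u)\mathbf 1_{\omega_k}.$$

Then $\bar u+t_kh_k\in\mathcal K$. Also $h_k\rightharpoonup0$, because $|\int_\Omega h_kg\,\mathrm dx|\le2M\|g\|_{L^2(\omega_k)}$ for $g\in L^2(\Omega)$. So (4.1) reads $|\omega_k|^{-1}\int_{\omega_k}f_\theta\,\mathrm dx\ge o(1)$, and $f_\theta(x_0)\ge0$.

Hence there is a set $G\subset\Omega$ of full measure on which $\bar u(x)\in\mathcal K(x)$ and $f_\theta(x)\ge0$ for all rational $\theta$. By continuity in $\theta$, (2.4) holds on $G$.

The set $G$ is dense in $\overline\Omega$. For $x\in\overline\Omega\setminus G$, choose $x_j\in G$ with $x_j\to x$ and $\bar u(x_j)$ convergent, and redefine $\bar u(x)$ as this limit. Since $a,b,\bar y,\bar p$ and the Hamiltonian are continuous, $\bar u(x)\in\mathcal K(x)$ and $f_\theta(x)=\lim_jf_\theta(x_j)\ge0$ for every $\theta$. □

**Lemma 4.2.** *Suppose that (2.4) holds for a.a. $x$. Then every $h\in C_{\mathcal K}(\bar u)$ vanishes a.e. outside $S:=\{x\in\Omega\mid H_u(x)=0\}$.*

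*Proof.* For a.a. $x$, the function $E(x,\cdot)$ is minimal on the interval $\mathcal K(x)$ at $\bar u(x)$. Thus $H_u\,(u-\bar u)\ge0$ a.e. for all $u\in\mathcal K$. Passing to $L^2$ limits, $H_uh\ge0$ a.e. for all $h\in T_{\mathcal K}(\bar u)$. If $h$ is critical, this nonnegative function has integral zero. □

### 4.2 The second order necessary condition

**Proposition 4.3.** *If (2.3) holds, then $Q(h)\ge2\alpha\|h\|_2^2$ for all $h\in C_{\mathcal K}(\bar u)$.*

*Proof.* Choose $t_k\downarrow0$ and $h_k\to h$ in $L^2(\Omega)$ with $u_k:=\bar u+t_kh_k\in\mathcal K$. Replace $h_k$ by $h_k\mathbf 1_S$. Feasibility is preserved because the constraints are pointwise. Convergence to $h$ is preserved by Proposition 4.1 and Lemma 4.2.

Now $H_uh_k=0$. By (3.2) and (3.5), along the subsequence of Proposition 3.2,

$$\frac1{t_k^2}\int_\Omega E(x,u_k)\,\mathrm dx=\frac12\int_\Omega R_kh_k^2\,\mathrm dx\to\frac12\int_\Omega H_{uu}h^2\,\mathrm dx.$$

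The limit of (4.1) is therefore $\frac12Q(h)-\alpha\|h\|_2^2\ge0$. □

### 4.3 Characterization of quadratic growth in the strong sense

The equivalence of (i) and (ii) below is the theorem of Bayen, Bonnans and Silva.

**Theorem 4.4.** *Assume (H1)–(H2), and let $\bar u\in\mathcal K$. The following are equivalent.*

*(i) The cost has local quadratic growth in the strong sense at $\bar u$.*

*(ii) The Hamiltonian has global quadratic growth at $\bar u$, and there is $\beta>0$ such that $Q(h)\ge\beta\|h\|_2^2$ for all $h\in C_{\mathcal K}(\bar u)$.*

*(iii) For some $\alpha>0$, inequality (2.4) holds for a.a. $x\in\Omega$, and $Q(h)>0$ for all $h\in C_{\mathcal K}(\bar u)\setminus\{0\}$.*

*Proof.* Propositions 4.1 and 4.3 show that (i) implies (ii), and (ii) clearly implies (iii).

Assume that (iii) holds and (i) fails. Then there are $u_k\in\mathcal K$ with

$$\|z_k\|_\infty\to0,\qquad J(u_k)-J(\bar u)<t_k^2/k,\qquad\text{where }t_k:=\|u_k-\bar u\|_2. \tag{4.2}$$

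In particular $t_k>0$. Along a subsequence, $h_k:=(u_k-\bar u)/t_k$ converges weakly in $L^2(\Omega)$ to some $h\in T_{\mathcal K}(\bar u)$. We show that $h$ is nonzero and critical, and that $Q(h)\le0$.

a) *The limit is nonzero.* By (2.4), Lemma 3.1 and (4.2),

$$\alpha t_k^2\le\int_\Omega E(x,u_k)\,\mathrm dx\le t_k^2/k+Ct_k\|z_k\|_2. \tag{4.3}$$

For large $k$ this gives $\alpha t_k\le2C\|z_k\|_2$. Hence $t_k\to0$, and we may pass to the subsequence of Proposition 3.2. Then

$$\|\zeta[h]\|_2=\lim_k\|z_k\|_2/t_k\ge\alpha/(2C),$$

so $h\ne0$.

b) *The limit is critical.* By (4.3) and (3.3), $\int_\Omega E(x,u_k)\,\mathrm dx=O(t_k^2)$. So (3.2) gives

$$\int_\Omega H_uh_k\,\mathrm dx=\frac1{t_k}\int_\Omega E(x,u_k)\,\mathrm dx-\frac{t_k}2\int_\Omega R_kh_k^2\,\mathrm dx\to0.$$

Thus $h\in C_{\mathcal K}(\bar u)$. By Lemma 4.2, $h=0$ a.e. outside $S$.

c) *We have $Q(h)\le0$.* The key inequality is

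$$\frac2{t_k^2}\,E(x,u_k)\ge|R_k|\,(2h_kh-h^2)\quad\text{a.e. in }\Omega. \tag{4.4}$$

To check it, note that the left side is nonnegative by (2.4). Outside $S$, the right side is zero. On $S$, the left side equals $R_kh_k^2$ by (3.2). Being nonnegative, it equals $|R_k|h_k^2$, and $h_k^2\ge2h_kh-h^2$.

Integrating (4.4) and applying (3.5) with $m_k=|R_k|$, we obtain

$$\liminf_k\frac2{t_k^2}\int_\Omega E(x,u_k)\,\mathrm dx\ge\int_\Omega|H_{uu}|\,h^2\,\mathrm dx\ge\int_\Omega H_{uu}h^2\,\mathrm dx.$$

Together with (4.2) and (3.6), this yields

$$0\ge\liminf_k\frac{J(u_k)-J(\bar u)}{t_k^2}\ge\frac12\int_\Omega H_{uu}h^2\,\mathrm dx+q(h)=\frac12Q(h).$$

This contradicts (iii). □

**Example 4.5.** The following data show why $E$, rather than its second order Taylor polynomial, has to be kept in the argument. Take $a=0$, $b=1$, $\varphi=u$, $\ell=3u-u^2-u^3$ and $\bar u=0$. Then $\bar p=0$ and $E(x,w)=3w-w^2-w^3\ge w^2$ on $[0,1]$. Since $H_u=3$, the critical cone is $\{0\}$, so the conditions of Theorem 4.4 hold.

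However, $Q(h)=-2\|h\|_2^2$ is not weakly lower semicontinuous. Moreover, for $u=\mathbf 1_\omega$ with $|\omega|$ arbitrarily small,

$$J(u)-J(\bar u)-\int_\Omega H_uu\,\mathrm dx-\tfrac12Q(u)=-\|u\|_2^2.$$

So $J$ has no second order Taylor expansion at $\bar u$ in the $L^2$ norm.
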